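\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A note on the worst-case rates of gradient related methods and nonsymmetric metrics with fixed step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the rates of Uschmajew and Vandereycken (arXiv:2106.08020) for descent methods with fixed step sizes on $L$-smooth and $\mu$-strongly convex functions can be improved. For directions subject only to angle and scaling bounds, we find the best step size and its exact worst-case rate. The effective condition number improves by a factor that is less than four and can be arbitrarily close to four. For directions $A^{-1}\nabla f(x)$ with a constant nonsymmetric matrix $A$, the gain can be arbitrarily large. If $A$ has positive definite symmetric part, the best $R$-linear rate of the iterates is $1-(2+o(1))\mu/(L\kappa_A)$ as $L/\mu\to\infty$, where $\kappa_A$ is given explicitly by the numerical ranges of $A$ and $A^{-1}$. The lower bound uses functions of two vector variables, each preconditioned by $A$. Finally, the optimal rate for relative gradient errors $\varepsilon<1$ persists, as an $R$-linear rate, for a constant linear error whose numerical radius, rather than norm, is at most~$\varepsilon$.
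\end{abstract}

\section{Introduction}

Let $f\colon\R^n\to\R$ be $L$-smooth and $\mu$-strongly convex with $0<\mu<L$. Thus $\nabla f$ has Lipschitz constant $L$ in the Euclidean norm, and $f-\frac{\mu}{2}\|\cdot\|^2$ is convex. We write $x^*$ for the minimizer and $\kappa_f=L/\mu$, and consider iterations
\begin{equation}\label{eq:step}
 x^+=x-hd
\end{equation}
with a fixed step size $h>0$. For $d=\nabla f(x)$ and $h=2/(L+\mu)$, Taylor, Hendrickx, and Glineur~\cite{THG} proved the estimate
\begin{equation}\label{eq:rate}
 f(x^+)-f(x^*)\le\left(\frac{\kappa-1}{\kappa+1}\right)^2(f(x)-f(x^*))
\end{equation}
with $\kappa=\kappa_f$.

Uschmajew and Vandereycken~\cite{UV} carried this estimate over to other directions by choosing a new inner product in every step. If $d=A^{-1}\nabla f(x)$ for a symmetric positive definite $A$ of condition number $\kappa_A$, a suitable step size gives $\kappa=\kappa_f\kappa_A$ \cite[Theorem~2.1]{UV}. If the angle $\theta$ between $d$ and $\nabla f(x)$ and the ratio $c=\|d\|/\|\nabla f(x)\|$ satisfy
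\begin{equation}\label{eq:sector}
 \theta\le\theta'<\pi/2,\qquad 0<c_1\le c\le c_2,
\end{equation}
then \cite[Theorem~3.4]{UV} gives~\eqref{eq:rate} with $\kappa$ equal to
\begin{equation}\label{eq:kappaUV}
 \kappa'=\kappa_f\,\frac{c_2}{c_1}\,\frac{1+\sin\theta'}{1-\sin\theta'}.
\end{equation}
If $\|d-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|$ with $0\le\varepsilon<1$, then by \cite[Theorem~4.2]{UV} the estimate~\eqref{eq:rate} holds for
\begin{equation}\label{eq:inexact}
 h=\frac{2}{L(1+\varepsilon)+\mu(1-\varepsilon)},\qquad
 \kappa=\kappa_\varepsilon=\kappa_f\,\frac{1+\varepsilon}{1-\varepsilon};
\end{equation}
see also~\cite{dKGT20,Gannot}. The first and third results are sharp for their classes of directions. So is the second when $c_1=c_2$, by the analysis of exact line search in~\cite{dKGT17}.

This note answers two questions about the room that is left. The first is whether~\eqref{eq:kappaUV} is sharp in general. In Section~\ref{sec:related} we compute the exact rate under~\eqref{eq:sector}. It is strictly better whenever $\theta'>0$ and $c_1<c_2$, but no fixed step size reduces $\kappa'$ to $\kappa'/4$.

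The second and main question concerns directions $d=A^{-1}\nabla f(x)$ with a matrix $A$ that is constant but not symmetric. A multigrid cycle without post-smoothing is a typical instance. The bounds known to us treat such a direction like an arbitrary one with the same angle or relative error; see~\cite[Section~5]{BDK} for quadratic $f$. We show that this can overestimate the effective condition number by an arbitrarily large factor, already for $n=2$, and we identify the correct quantity. Among the disks in $\C$ that have a segment $[0,b]$, $b>0$, as a diameter, take the smallest one containing the numerical range of $A$, and the smallest one containing that of $A^{-1}$. Both exist, for example, if $A+A^T$ is positive definite. Let $\kappa_A$ be the product of the two diameters. By Theorem~\ref{thm:upper}, an explicit step size yields
\[
 \limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le 1-\frac{4}{\kappa_f\kappa_A}\left(1-\frac1{\kappa_f}\right)^2,
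\]
although single steps may increase $f$. Theorem~\ref{thm:main} shows that, as $\kappa_f\to\infty$, no fixed step size improves the constant $4/\kappa_A$. This holds for every individual such $A$, provided the worst case includes functions of two vector variables, each preconditioned by $A$. Section~\ref{sec:inexact} gives a corresponding extension of~\eqref{eq:inexact}.

Throughout, for real $a\le b$ we denote the closed disk with diameter $[a,b]$ by
\[
 D[a,b]=\{\zeta\in\C:\ |\zeta|^2-(a+b)\re\zeta+ab\le0\}.
\]
The inner product on $\C^n$ is linear in its second argument.

\section{Gradient related methods}\label{sec:related}

Consider a step~\eqref{eq:step} with $\nabla f(x)\ne0$, angle $\theta\in[0,\pi]$, and length ratio $c>0$. As in the scaled relative graphs of~\cite{RHY}, we record it by the complex number $\zeta=hce^{i\theta}$. Its worst-case effect will be described by the function
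\[
 r(\zeta)=\frac{L-\mu}{2}\re\zeta+\sqrt{\Bigl(1-\frac{L+\mu}{2}\re\zeta\Bigr)^2+\mu L(\im\zeta)^2}.
\]

\begin{lemma}\label{lem:disks}
One has $r\ge\rho_0=(\kappa_f-1)/(\kappa_f+1)$ on $\C$. For $\rho\ge\rho_0$ put
\begin{equation}\label{eq:ab}
 a=\frac{1-\rho}{\mu},\qquad b=\frac{1+\rho}{L}.
\end{equation}
Then $r(\zeta)\le\rho$ if and only if $\zeta\in D[a,b]$, with equality exactly on the boundary.
\end{lemma}

\begin{proof}
Let $\xi=\re\zeta$. Then $r(\zeta)\ge r(\xi)=\max\{1-\mu\xi,L\xi-1\}\ge\rho_0$. The condition $\rho\ge\rho_0$ is equivalent to $a\le b$. Factoring the difference of squares gives
\[
 \Bigl(\rho-\frac{L-\mu}{2}\xi\Bigr)^2-\Bigl(1-\frac{L+\mu}{2}\xi\Bigr)^2-\mu L(\im\zeta)^2
 =\mu L\bigl[(\xi-a)(b-\xi)-(\im\zeta)^2\bigr].
\]
The right side is nonnegative exactly on $D[a,b]$ and vanishes exactly on its boundary. On this disk we also have $2\rho-(L-\mu)\xi=\mu(\xi-a)+L(b-\xi)\ge0$, so the claim follows by taking square roots.
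\end{proof}

\begin{theorem}\label{thm:onestep}
Let $\zeta=hce^{i\theta}$. If $r(\zeta)<1$, then the step~\eqref{eq:step} satisfies
\[
 f(x^+)-f(x^*)\le r(\zeta)^2(f(x)-f(x^*)).
\]
Conversely, let $h,c>0$ and $\theta\in[0,\pi]$ be arbitrary, and let $f(x)=\frac12\langle x,Hx\rangle$ on $\R^2$ with $H=\diag(\mu,L)$. There are $x_0\neq0$ and directions $d_k$, all with angle $\theta$ and length ratio $c$, such that $f(x_k)=r(\zeta)^{2k}f(x_0)$ for all $k$.
\end{theorem}

\begin{proof}
Let $\rho=r(\zeta)$ and define $a,b$ by~\eqref{eq:ab}. Then $\zeta$ lies on the boundary of $D[a,b]$, and $\mu a+Lb=2$.

If $\rho<1$, then $a>0$. Set $h'=(a+b)/2$ and $\varepsilon=(b-a)/(b+a)<1$. We have
\[
 \|hd-h'\nabla f(x)\|=|\zeta-h'|\,\|\nabla f(x)\|=\varepsilon h'\|\nabla f(x)\|.
\]
Hence $hd/h'$ is an inexact gradient with relative error $\varepsilon$. Since $h'$ is the step size in~\eqref{eq:inexact} and $\kappa_\varepsilon=Lb/(\mu a)=(1+\rho)/(1-\rho)$, the first claim follows.

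For the converse, choose $\alpha$ with $\re\zeta=a\cos^2\alpha+b\sin^2\alpha$. Define $x_0$ by $Hx_0=(\cos\alpha,\sin\alpha)$ and let $hd_k=\diag(a,b)g_k$, where $g_k=Hx_k$. Then
\begin{equation}\label{eq:zigzag}
 x_{k+1}=\rho\diag(1,-1)x_k,\qquad g_k=\rho^k(\cos\alpha,(-1)^k\sin\alpha).
\end{equation}
This gives the function values. The angle and the length ratio are as required, because
\[
 \frac{\langle g_k,hd_k\rangle}{\|g_k\|^2}=\re\zeta,\qquad
 \frac{\|hd_k\|^2}{\|g_k\|^2}=a^2\cos^2\alpha+b^2\sin^2\alpha=(a+b)\re\zeta-ab=|\zeta|^2.\qedhere
\]
\end{proof}

The trajectory~\eqref{eq:zigzag} is a variant of the zigzag used for exact line search in~\cite{dKGT17}. Because it is available for every $\zeta$, the worst-case rate under any condition on $(\theta,c)$ is found, when it is below one, by enclosing the permitted values of $\zeta$ in the smallest disk of the family~\eqref{eq:ab}. For~\eqref{eq:sector} the result is as follows.

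\begin{theorem}\label{thm:sector}
Assume~\eqref{eq:sector} and let $\rho(h)=\max_{j=1,2}r(hc_je^{i\theta'})$. If $\rho(h)<1$, then
\[
 f(x^+)-f(x^*)\le\rho(h)^2(f(x)-f(x^*)).
\]
For every $h>0$, equality holds in all steps for some quadratic on $\R^2$, some $x_0\neq x^*$, and some directions obeying~\eqref{eq:sector}. Define
\[
 \varepsilon=\sqrt{1-\frac{4c_1c_2\cos^2\theta'}{(c_1+c_2)^2}},\qquad
 \bar h=\frac{4\cos\theta'}{(c_1+c_2)\bigl(L(1+\varepsilon)+\mu(1-\varepsilon)\bigr)}.
\]
Then
\[
 \min_{h>0}\rho(h)=\rho(\bar h)=\frac{\kappa_*-1}{\kappa_*+1},\qquad
 \kappa_*=\kappa_f\,\frac{1+\varepsilon}{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Suppose $\rho=\rho(h)<1$ and define $a,b>0$ by~\eqref{eq:ab}. The expression
\begin{equation}\label{eq:corner}
 (hc)^2-(a+b)hc\cos\theta+ab
\end{equation}
is convex in $c$ and increasing in $\theta$. By Lemma~\ref{lem:disks} it is nonpositive at $(c_1,\theta')$ and $(c_2,\theta')$, and therefore on the whole set~\eqref{eq:sector}. Theorem~\ref{thm:onestep} now gives the estimate. Its second part, applied to the worse of the two corners, gives the equality case for every $h$.

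Still assuming $\rho<1$, put $t_j=hc_j/\sqrt{ab}$. One of $t_2$ and $1/t_1$ is at least $\sqrt{c_2/c_1}$. Nonpositivity of~\eqref{eq:corner} at the corners thus implies
\[
 \frac{a+b}{\sqrt{ab}}\ge\frac{\max_j(t_j+1/t_j)}{\cos\theta'}
 \ge\frac{c_1+c_2}{\sqrt{c_1c_2}\cos\theta'}=\frac{2}{\sqrt{1-\varepsilon^2}}.
\]
This means $b/a\ge(1+\varepsilon)/(1-\varepsilon)$, that is, $(1+\rho)/(1-\rho)\ge\kappa_*$.

For $h=\bar h$, let $c_0=(c_1+c_2)/(2\cos\theta')$, $a=\bar hc_0(1-\varepsilon)$, and $b=\bar hc_0(1+\varepsilon)$. Since $\mu a+Lb=2$, these numbers have the form~\eqref{eq:ab}, with $(1+\rho)/(1-\rho)=\kappa_*$. Now~\eqref{eq:corner} equals $\bar h^2(c-c_1)(c-c_2)$ for $\theta=\theta'$. Both corners lie on the boundary of $D[a,b]$, so $\rho(\bar h)=\rho$.
\end{proof}

To compare $\kappa_*$ with~\eqref{eq:kappaUV}, write $c_2/c_1=e^{2s}$, $(1+\sin\theta')/(1-\sin\theta')=e^{2t}$, and $\kappa_*=\kappa_fe^{2u}$. Then
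\[
 \kappa'=\kappa_fe^{2(s+t)},\qquad\text{whereas}\qquad \cosh u=\cosh s\cosh t.
\]
So the two sources of error combine by the hyperbolic theorem of Pythagoras, and~\eqref{eq:kappaUV} corresponds to the triangle inequality. In particular, $\kappa_*<\kappa'$ unless $c_1=c_2$ or $\theta'=0$. Moreover, $\sinh u\ge\sinh s\sinh t$, which gives $\cosh(s+t)\le e^u\le2\cosh s\cosh t$. Hence $\kappa'/\kappa_*<4$, and this ratio tends to $4$ as $s,t\to\infty$.

\section{Nonsymmetric metric method}\label{sec:nonsym}

We turn to the iteration
\begin{equation}\label{eq:method}
 x_{k+1}=x_k-hA^{-1}\nabla f(x_k),
\end{equation}
where $A\in\R^{n\times n}$ is invertible and does not depend on $k$. The same formula makes sense for functions of a matrix variable $x\in\R^{n\times m}$ with the Frobenius norm, in which case $A^{-1}$ acts on each column. We define the worst-case rate
\[
 R(A,h)=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k},
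\]
where the supremum is over all $m\ge1$, all $L$-smooth and $\mu$-strongly convex $f$ on $\R^{n\times m}$, and all $x_0$. The corresponding rate for $f(x_k)-f(x^*)$ is $R(A,h)^2$. Upper bounds on $R(A,h)$ apply in particular to $m=1$. Our lower bounds will use $m=2$.

Let $W(A)=\{\langle x,Ax\rangle: x\in\C^n,\ \|x\|=1\}$ be the numerical range, and set
\begin{equation}\label{eq:lambda}
 \lambda=\inf_{0\ne p\in W(A^{-1})}\re\frac1p,\qquad
 \frac1\Lambda=\inf_{0\ne w\in W(A)}\re\frac1w .
\end{equation}
We call $A$ \emph{admissible} if $\lambda>0$. This holds whenever $A+A^T$ is positive definite. Both numerical ranges are then compact subsets of the open right half-plane, and both infima are attained.

For admissible $A$ the second infimum is positive too. Indeed, if $w=\langle x,Ax\rangle\neq0$ with $\|x\|=1$, then $\bar w/\|Ax\|^2\in W(A^{-1})$, so $\re(1/w)\ge\lambda/\|A\|^2$. A number $w\ne0$ belongs to $D[0,b]$ exactly when $\re(1/w)\ge1/b$. Therefore $\Lambda$ and $1/\lambda$ are the smallest numbers with
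\begin{equation}\label{eq:twodisks}
 W(A)\subseteq D[0,\Lambda],\qquad W(A^{-1})\subseteq D[0,1/\lambda].
\end{equation}
We put
\[
 \kappa_A=\Lambda/\lambda .
\]
All eigenvalues of $A$ have modulus in $[\lambda,\Lambda]$, so $\kappa_A\ge1$. For symmetric positive definite $A$ this is the usual condition number.

As we will see, \eqref{eq:method} need not decrease $f$, so we have to consider whole trajectories. For $0<\rho<1$ and a point $y=|y|e^{i\varphi}$ on the circle $|1-y|=\rho$, define
\[
 F(y,p,q)=\re\bigl(p(\mu+Le^{-2i\varphi})\bigr)-\re y-\mu Lq\re\frac1y .
\]
On this circle $\re y$ and $\re(1/y)$ are positive, and $2\re y=|y|^2+1-\rho^2$. Consequently,
\begin{equation}\label{eq:circle}
 \re y\cdot\re\frac1y=\cos^2\varphi,\qquad \re y+(1-\rho^2)\re\frac1y=2\cos^2\varphi .
\end{equation}

The next lemma is a frequency-domain criterion of a standard kind. It combines the weighted off-by-one inequality of Lessard, Recht, and Packard~\cite{LRP} with a truncation argument in the spirit of Popov. Gannot~\cite{Gannot} uses these tools for gradient errors bounded in norm. We give the proof for matrix step sizes.

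\begin{lemma}\label{lem:frequency}
Let $P\in\R^{n\times n}$ and $0<\rho<1$. Assume that $I-\mu P$ has spectral radius less than $\rho$, and that
\[
 F\bigl(y,\langle g,Pg\rangle,\|Pg\|^2\bigr)<0
\]
for all unit vectors $g\in\C^n$ and all $y$ with $|1-y|=\rho$. Then the iteration $x_{k+1}=x_k-P\nabla f(x_k)$ satisfies
\begin{equation}\label{eq:Rlinear}
 \|x_k-x^*\|\le C\rho^k\|x_0-x^*\|\qquad\text{for all } k\ge0,
\end{equation}
where $C$ depends only on $P$, $\mu$, $L$, and $\rho$.
\end{lemma}

\begin{proof}
We may assume $x^*=0$ and $f(0)=0$. The function $\phi=f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, with gradient $u(x)=\nabla f(x)-\mu x$. By \cite[Theorem~2.1.5]{Nesterov},
\[
 \phi(x')\ge\phi(x)+\langle u(x),x'-x\rangle+\frac{\|u(x')-u(x)\|^2}{2(L-\mu)} .
\]
In terms of $v(x)=Lx-\nabla f(x)$ and $\psi=(L-\mu)\phi-\frac12\|u\|^2$, this reads
\[
 \psi(x')-\psi(x)\ge\langle u(x),v(x')-v(x)\rangle .
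\]
Taking $x=0$ shows $\psi\ge0$. Let $g_k,u_k,v_k,\psi_k$ be the values of $\nabla f,u,v,\psi$ at $x_k$, where $x_{-1}=0$. Take $x=x_k$ and add the inequalities for $x'=x_{k-1}$ and $x'=0$ with weights $\rho^2$ and $1-\rho^2$. This gives $\langle u_k,v_k-\rho^2v_{k-1}\rangle\ge\psi_k-\rho^2\psi_{k-1}$, and hence for every $N$
\begin{equation}\label{eq:iqc}
 \sum_{k=0}^N\rho^{-2k}\langle u_k,v_k-\rho^2v_{k-1}\rangle\ge\rho^{-2N}\psi_N\ge0 .
\end{equation}

Fix $N$. For $k>N$, redefine the sequences by $x_k=x_{k-1}-Pg_{k-1}$ and $g_k=\mu x_k$, keeping the relations $u_k=g_k-\mu x_k$ and $v_k=Lx_k-g_k$. Then $u_k=0$ for $k>N$, so the sum in~\eqref{eq:iqc} may be extended to all $k\ge0$. By the assumption on $I-\mu P$, the series $\hat x(z)=\sum_{k\ge0}x_kz^{-k}$ and the analogous series $\hat g,\hat u,\hat v$ converge absolutely for $|z|=\rho$. On this circle the series of $v_k-\rho^2v_{k-1}$ is $(1-\bar z)\hat v$. Put
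\[
 \Phi_z(x,g)=\re\bigl[(1-\bar z)\langle g-\mu x,Lx-g\rangle\bigr].
\]
By Parseval's identity and~\eqref{eq:iqc}, the mean of $\Phi_z(\hat x,\hat g)$ over $|z|=\rho$ is nonnegative.

Let $y=1-z$. For a unit vector $g$, with $p=\langle g,Pg\rangle$ and $q=\|Pg\|^2$, we compute
\[
 \Phi_z(Pg/y,g)=\re\Bigl[\bar y\Bigl(\frac{Lp}{y}+\frac{\mu\bar p}{\bar y}-1-\frac{\mu Lq}{|y|^2}\Bigr)\Bigr]=F(y,p,q).
\]
By compactness there is $\delta>0$ with $\Phi_z(Pg/y,g)\le-2\delta\|g\|^2$ for all $g\in\C^n$ and $|z|=\rho$. The recursion gives $\hat x=P\hat g/y-zx_0/y$, and $|y|\ge1-\rho$. Expanding the quadratic form, we obtain
\[
 \Phi_z(\hat x,\hat g)\le-2\delta\|\hat g\|^2+C_1\bigl(\|\hat g\|\|x_0\|+\|x_0\|^2\bigr)\le-\delta\|\hat g\|^2+C_2\|x_0\|^2,
\]
with constants depending only on $P,\mu,L,\rho$. Taking means yields $\delta\rho^{-2N}\|g_N\|^2\le C_2\|x_0\|^2$. Since $\mu\|x_N\|\le\|g_N\|$ and $N$ was arbitrary, \eqref{eq:Rlinear} follows.
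\end{proof}

The matrix enters $F$ only through $p$ and $q$. Each of the two inclusions~\eqref{eq:twodisks} turns out to match one of the two negative terms of $F$.

\begin{theorem}\label{thm:upper}
Let $A$ be admissible and define
\[
 \bar h=\frac{2\lambda}{L}\Bigl(1-\frac1{\kappa_f}\Bigr).
\]
Then for $0<h\le\bar h$ the method~\eqref{eq:method} satisfies
\begin{equation}\label{eq:upper}
 R(A,h)^2\le1-\frac{2h\mu}{\Lambda}\Bigl(1-\frac1{\kappa_f}\Bigr).
\end{equation}
In particular,
\[
 R(A,\bar h)^2\le1-\frac{4}{\kappa_f\kappa_A}\Bigl(1-\frac1{\kappa_f}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Since disks are convex, \eqref{eq:twodisks} also holds for $\diag(A,\dots,A)$. It is therefore enough to treat $m=1$. Put $P=hA^{-1}$, $a=h/\Lambda$, $b=h/\lambda$, and $L'=L^2/(L-\mu)$. Let $\rho\in(0,1)$ be such that $\rho^2$ exceeds the right side of~\eqref{eq:upper}, which is positive. Then
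\begin{equation}\label{eq:twoconditions}
 bL'\le2,\qquad (1-\rho^2)L'<2a\mu L .
\end{equation}
We verify the hypotheses of Lemma~\ref{lem:frequency}.

Let $\|g\|=1$, $p=\langle g,Pg\rangle$, and $q=\|Pg\|^2>0$. We have $p\in W(P)\subseteq D[0,b]$. Testing $P^{-1}$ with the vector $Pg$ gives $\bar p/q\in W(P^{-1})\subseteq D[0,1/a]$. Hence
\[
 p\in D[0,\beta],\qquad\beta=\min\{b,q/a\}.
\]
The number $M=\mu+Le^{-2i\varphi}$ satisfies $\re M=2L\cos^2\varphi-(L-\mu)$ and
\[
 |M|=\sqrt{(L-\mu)^2+4\mu L\cos^2\varphi}\le L-\mu+\frac{2\mu L}{L-\mu}\cos^2\varphi .
\]
Maximizing over the disk, we get $\re(pM)\le\frac\beta2(\re M+|M|)\le\beta L'\cos^2\varphi$. By~\eqref{eq:circle},
\begin{align*}
 F(y,p,q)&\le\Bigl(\frac{\beta L'}2-1\Bigr)\re y+\Bigl(\frac{\beta L'(1-\rho^2)}2-\mu Lq\Bigr)\re\frac1y\\
 &\le\Bigl(\frac{bL'}2-1\Bigr)\re y+q\Bigl(\frac{L'(1-\rho^2)}{2a}-\mu L\Bigr)\re\frac1y ,
\end{align*}
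and this is negative by~\eqref{eq:twoconditions}.

If $p$ is an eigenvalue of $P$, then $p\in D[0,b]$ and $1/p\in D[0,1/a]$. That is, $|p|^2\le b\re p$ and $\re p\ge a$. As $b\le2/L$,
\[
 |1-\mu p|^2\le1-\mu(2-\mu b)\re p\le1-2a\mu(1-1/\kappa_f)<\rho^2 .
\]
Thus~\eqref{eq:Rlinear} holds for every such $\rho$, which proves~\eqref{eq:upper}.
\end{proof}

For the lower bound we construct Hessians that turn points of the two numerical ranges into eigenvalues.

\begin{lemma}\label{lem:hessians}
Let $A$ be invertible, $0\ne p\in W(A^{-1})$, and $0\ne w\in W(A)$. For all sufficiently large $\kappa_f$ there are Hermitian matrices $H_1,H_2\in\C^{n\times n}$ with eigenvalues in $\{\mu,L\}$ and positive numbers $\tau_1,\tau_2=1+O(1/\kappa_f)$ such that $A^{-1}H_1$ has the eigenvalue $\tau_1Lp$ and $A^{-1}H_2$ has the eigenvalue $\mu/(\tau_2w)$.
\end{lemma}

\begin{proof}
Let $g$ be a unit vector with $p_g=\langle g,A^{-1}g\rangle\ne0$, and let $\sigma=\|A^{-1}g\|^2/|p_g|^2$. For $\kappa_f\ge4\sigma$ the equation
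\[
 \gamma^2-(L+\mu)\gamma+\mu L\sigma=0
\]
has the positive roots $\tau L$ and $\mu\sigma/\tau$, where
\[
 \tau=\tfrac12\Bigl(1+\kappa_f^{-1}+\sqrt{(1+\kappa_f^{-1})^2-4\sigma\kappa_f^{-1}}\Bigr)=1+O(1/\kappa_f).
\]
Let $\gamma$ be either root and $x=A^{-1}g/(\gamma p_g)$. Then $\langle g,x\rangle=1/\gamma$ and $\|x\|^2=\sigma/\gamma^2$. The vectors $u=g-\mu x$ and $v=Lx-g$ are orthogonal, since
\[
 \langle u,v\rangle=\frac{L+\mu}{\gamma}-1-\frac{\mu L\sigma}{\gamma^2}=0 .
\]
Let $H$ act as $L$ on the span of $u$ and as $\mu$ on its orthogonal complement. From $(L-\mu)x=u+v$ and $(L-\mu)g=Lu+\mu v$ we obtain $Hx=g$. Hence $A^{-1}Hx=\gamma p_gx$.

For $H_1$, choose $g$ with $p_g=p$ and take the root $\tau L$. For $H_2$, write $w=\langle e,Ae\rangle$ with $\|e\|=1$ and choose $g=Ae/\|Ae\|$. Then $p_g=\bar w/\|Ae\|^2$ and $\sigma=\|Ae\|^2/|w|^2$, so $\sigma p_g=1/w$. Now take the root $\mu\sigma/\tau$.
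\end{proof}

Together with Theorem~\ref{thm:upper}, this gives the main result. The number $\lambda$ determines the range of stable step sizes, and $\Lambda$ determines the speed within that range.

\begin{theorem}\label{thm:main}
Fix an invertible matrix $A$ and let $\kappa_f\to\infty$.
\begin{enumerate}
\item[(i)] If $hL>0$ is fixed and $hL>2\lambda$, then $R(A,h)>1$ for all sufficiently large $\kappa_f$. If $A$ is not admissible, this applies to every value of $hL$.
\item[(ii)] If $hL$ is fixed and $0<hL<2\lambda$, then $R(A,h)=1-(1+o(1))\,h\mu/\Lambda$.
\item[(iii)] If $A$ is admissible, then
\[
 \inf_{h>0}R(A,h)=1-\frac{2+o(1)}{\kappa_f\,\kappa_A}.
\]
\end{enumerate}
The lower bounds on $R(A,h)$ are realized by quadratic functions on $\R^{n\times2}$. If $A+A^T$ is positive definite, the terms $o(1)$ are $O(1/\kappa_f)$.
\end{theorem}

\begin{proof}
The upper bounds in (ii) and (iii) follow from Theorem~\ref{thm:upper} and $\sqrt{1-2t}\le1-t$. In case (ii), note that $h\le\bar h$ for large $\kappa_f$.

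Identify $\R^{n\times2}$ with $\C^n$ by reading the two columns as real and imaginary part. For Hermitian $H$ with eigenvalues in $\{\mu,L\}$, the function $f(x)=\frac12\langle x,Hx\rangle$ is $L$-smooth and $\mu$-strongly convex. Since $A$ is real, \eqref{eq:method} becomes $x_{k+1}=(I-hA^{-1}H)x_k$. Fix $p$ and $w$ as in Lemma~\ref{lem:hessians} and start the iteration at the eigenvectors found there. For large $\kappa_f$ and all $h>0$ we obtain
\begin{equation}\label{eq:lower}
 R(A,h)\ge\max\Bigl\{|1-h\tau_1Lp|,\ 1-\frac{h\mu}{\tau_2}\re\frac1w\Bigr\}.
\end{equation}
Moreover, for real $s$,
\begin{equation}\label{eq:modulus}
 |1-sp|^2-1=s|p|^2\Bigl(s-2\re\frac1p\Bigr).
\end{equation}
For (i), choose $p$ with $2\re(1/p)<hL$ and use~\eqref{eq:modulus} with $s=h\tau_1L$. For (ii), use the second term in~\eqref{eq:lower} with $\re(1/w)$ arbitrarily close to $1/\Lambda$.

For (iii), the first term in~\eqref{eq:lower} is at least one unless $h\tau_1L<2\re(1/p)$. Inserting this restriction into the second term gives
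\[
 \inf_{h>0}R(A,h)\ge1-\frac{2}{\tau_1\tau_2\kappa_f}\re\frac1p\,\re\frac1w .
\]
By~\eqref{eq:lambda}, the product $\re(1/p)\re(1/w)$ can be made arbitrarily close to $1/\kappa_A$. If $A+A^T$ is positive definite, we choose $p$ and $w$ that attain the infima, and the last claim follows from $\tau_j=1+O(1/\kappa_f)$.
\end{proof}

The second column is needed only to represent complex vectors. If the infima~\eqref{eq:lambda} are attained at real vectors, then $H_1$ and $H_2$ are real, and the lower bounds hold on $\R^n$ itself.

We now compare with estimates for a single step. Let $0<t\le1$ and
\[
 A=\begin{pmatrix}1&-2t\\0&1\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}1&2t\\0&1\end{pmatrix}.
\]
Both numerical ranges equal $D[1-t,1+t]$, and the infima~\eqref{eq:lambda} are attained at the real vectors $(1,\pm1)/\sqrt2$. Thus
\[
 \kappa_A=(1+t)^2\le4 .
\]
On the other hand, $g=(t,-1)$ and $A^{-1}g=(-t,-1)$ have the same length and enclose an angle $\theta$ with $\cos\theta=(1-t^2)/(1+t^2)$. After scaling $x_0$ and an orthogonal change of coordinates, the example of Theorem~\ref{thm:onestep} has first gradient $g$ and first direction $A^{-1}g$. Let $t<1$. By Theorem~\ref{thm:sector} with $c_1=c_2=1$, any estimate~\eqref{eq:rate} that holds for this method for all $f$ and $x$ must have
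\[
 \kappa\ge\kappa_f\,\frac{1+\sin\theta}{1-\sin\theta}=\frac{\kappa_f\,\kappa_A}{(1-t)^2},
\]
whatever the step size. The loss is unbounded as $t\to1$. For $t=1$ the direction $A^{-1}g$ is orthogonal to $g$, so the step increases $f$ for every $h>0$. Nevertheless $A$ is admissible, and Theorem~\ref{thm:upper} gives $R(A,\bar h)^2\le1-(1-1/\kappa_f)^2/\kappa_f$.

\begin{remark}
It is essential that $A$ is constant. In the example just described, \eqref{eq:zigzag} gives $x_1=\rho Sx_0$, where $\rho=r(he^{i\theta})$ and $S$ is a reflection commuting with the Hessian. If the second step uses $SAS$ in place of $A$, then $x_2=\rho Sx_1=\rho^2x_0$. Alternating between $A$ and $SAS$ therefore realizes the one-step factor forever, although both matrices have the same $\lambda$ and $\Lambda$.
\end{remark}

\begin{remark}\label{rem:spiral}
By Theorem~\ref{thm:main}, quadratic functions are the worst case to first order in $1/\kappa_f$. In contrast to the symmetric case, they need not be the worst case exactly. Let $\mu=1$ and $L=2$, identify $\R^2$ with $\C$, and let $P=hA^{-1}$ be multiplication by $p=(48-19i)/82$. Consider
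\[
 f(x)=\tfrac12\|x\|^2+\min_{v\in\R^2}\bigl(\|v\|_1^2+\tfrac12\|x-v\|^2\bigr).
\]
The second term is a Moreau envelope. It is convex and $1$-smooth, and its gradient is $x-v$ for the minimizing $v$. For $x_0=(3,-2)$ this is $v=(1,0)$, because $(2,-2)$ is a subgradient of $\|\cdot\|_1^2$ at $(1,0)$. Hence $\nabla f(x_0)=5-4i$ and $x_1=1+\frac32i=\frac i2x_0$. As $f$ is homogeneous of degree two and invariant under quarter turns, $x_k=(i/2)^kx_0$ and $f(x_k)=4^{-k}f(x_0)$.

Now take a quadratic with Hessian $H$, for any $m$, and let $(I-PH)x=zx$ with a complex vector $x\neq0$. Taking the inner product with $g=Hx$ gives $z=1-\gamma p'$. Here $\gamma=\|g\|^2/\langle g,x\rangle\in[1,2]$, and $p'=\langle g,Pg\rangle/\|g\|^2$ lies on the segment from $p$ to $\bar p$. By convexity in $\gamma$ and in $p'$,
\[
 |z|^2\le\max\{|1-p|^2,|1-2p|^2\}=\tfrac{10}{41}<\tfrac14 .
\]
Spiral trajectories have been used in a similar way for momentum methods in~\cite{Hernanz,PS}.
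\end{remark}

Numerical ranges of a matrix and of its inverse are a classical tool for linear systems; see~\cite{Eiermann,Starke}. There they belong to the (preconditioned) system matrix. In Theorem~\ref{thm:main} they belong to the preconditioner alone, and the problem is nonlinear. We are not aware of an earlier result of this type.

\section{Inexact gradient method}\label{sec:inexact}

Finally, suppose that the gradient error is a fixed linear function of the gradient,
\begin{equation}\label{eq:linearerror}
 d=(I+E)\nabla f(x),\qquad E\in\R^{n\times n}.
\end{equation}
The result~\eqref{eq:inexact} applies with $\varepsilon=\|E\|$ if this norm is less than one. For the $R$-linear rate, the norm can be replaced by the numerical radius $\max\{|w|:w\in W(E)\}$. This holds for every $\kappa_f$ and rests on the following lemma.

\begin{lemma}\label{lem:onedisk}
Let $P\in\R^{n\times n}$ be invertible and $0<a_0\le b_0<2/L$. Assume that $W(P)\subseteq D[a_0,b_0]$ or $W(P^{-1})\subseteq D[1/b_0,1/a_0]$. Then the iteration $x_{k+1}=x_k-P\nabla f(x_k)$ satisfies~\eqref{eq:Rlinear} whenever
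\[
 \max\{1-\mu a_0,\,Lb_0-1\}<\rho<1 .
\]
\end{lemma}

\begin{proof}
Inversion maps the two disks onto each other. In both cases the eigenvalues of $I-\mu P$ therefore lie in $D[1-\mu b_0,1-\mu a_0]$, and have modulus less than $\rho$. It remains to verify the second hypothesis of Lemma~\ref{lem:frequency}. Define $a,b$ by~\eqref{eq:ab}. Then $0<a<a_0\le b_0<b$, $\mu a+Lb=2$, and $\mu Lab=1-\rho^2$.

We first show that $F(y,p,|p|^2)<0$ for $p\in D[a_0,b_0]$. For such $p$, the number $\Delta=(a+b)\re p-|p|^2-ab$ is positive. With $s=(L-\mu)/(b-a)$ and $\nu=\mu+s(a+b)$,
\[
 F(y,p,|p|^2)+s\Delta=\re\bigl(p(\nu+Le^{-2i\varphi})\bigr)-U-V|p|^2,
\]
where $U=\re y+sab$ and $V=\mu L\re(1/y)+s$ are positive. It suffices to prove $|\nu+Le^{-2i\varphi}|^2\le4UV$, since the right side is then nonpositive. The choice of $s$ means $L+sa=\mu+sb=(L+\nu)/2$, so that
\[
 (L+\nu)^2=4(L+sa)(\mu+sb)=4(\mu L+2s+s^2ab).
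\]
Using~\eqref{eq:circle}, we find
\[
 4UV=4(\mu L+2s)\cos^2\varphi+4s^2ab=(L+\nu)^2-4(\mu L+2s)\sin^2\varphi .
\]
Since $|\nu+Le^{-2i\varphi}|^2=(L+\nu)^2-4L\nu\sin^2\varphi$, it follows that
\[
 4UV-|\nu+Le^{-2i\varphi}|^2=4s\bigl(L(a+b)-2\bigr)\sin^2\varphi=4sa(L-\mu)\sin^2\varphi\ge0 .
\]

Now let $\|g\|=1$, $p=\langle g,Pg\rangle$, and $q=\|Pg\|^2\ge|p|^2$. In the first case of the lemma, $p\in D[a_0,b_0]$ and $F(y,p,q)\le F(y,p,|p|^2)<0$. In the second case, $\bar p/q\in D[1/b_0,1/a_0]$. With $\sigma=q/|p|^2\ge1$ this means $\sigma p\in D[a_0,b_0]$, and
\[
 \sigma F(y,p,q)=F(y,\sigma p,|\sigma p|^2)-(\sigma-1)\re y<0.\qedhere
\]
\end{proof}

The choice $P=h(I+E)$, $a_0=h(1-\varepsilon)$, and $b_0=h(1+\varepsilon)$ gives the following result.

\begin{theorem}\label{thm:inexact}
Assume~\eqref{eq:linearerror} with a constant matrix $E$ of numerical radius at most $\varepsilon<1$, and let $\bar h$ be the step size in~\eqref{eq:inexact}. Then for $0<h\le\bar h$ the iterates of~\eqref{eq:step} satisfy
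\[
 \limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le\bigl(1-h\mu(1-\varepsilon)\bigr)^2 .
\]
For $h=\bar h$ the right side equals $(\kappa_\varepsilon-1)^2/(\kappa_\varepsilon+1)^2$.
\end{theorem}

The bound is attained for $E=-\varepsilon I$ and $f(x)=\frac\mu2\|x\|^2$. It is the rate obtained in~\cite{dKGT20,Gannot,UV} for relative errors of norm at most $\varepsilon$, which may there vary from step to step. Theorem~\ref{thm:inexact} also covers $E=\bigl(\begin{smallmatrix}0&2\varepsilon\\0&0\end{smallmatrix}\bigr)$, whose relative error reaches $2\varepsilon$ and may thus exceed one. Likewise, the second case of Lemma~\ref{lem:onedisk} extends \cite[Theorem~2.1]{UV}, as an $R$-linear estimate, to constant nonsymmetric $A$. The interval containing the eigenvalues is replaced by the disk with that diameter, which has to contain $W(A)$.

\section{Conclusions}

When only angles and lengths of the directions are restricted and the step size is fixed, the change of metric from~\cite{UV} loses nothing, provided it is applied to the smallest enclosing disk of the family~\eqref{eq:ab}. This yields the exact rate under angle and scaling bounds. For a constant nonsymmetric matrix, every one-step estimate of the function values can be off by an arbitrarily large factor in the condition number. To first order in $1/\kappa_f$, the worst-case rate is then determined by the numerical ranges of the matrix and its inverse. We have not determined this rate exactly for fixed $\kappa_f$, where Remark~\ref{rem:spiral} shows that nonquadratic functions play a role. Nor have we determined the sharp constant for a general real $A$ when only a single column is allowed.

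\end{document}
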